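\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\,\textnormal{d}}
\newcommand{\Ber}{\textnormal{Ber}}

\begin{document}

\title{A Remark on Jumps in Processes that are Stationary of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Jumps and Stationarity of Finite Order}
\institute{}
\maketitle

\begin{abstract}
Hinder, Vaquet, and Hammer observed that a process can be stationary although each of its paths jumps. We determine how far this example can be pushed. Call a process $k$-stationary if its $k$-dimensional marginals are shift invariant. Consider the largest probability with which a binary $k$-stationary process has exactly one jump in a window of $2n$ steps, located at the center. It is $1$ for $k=1$ and $1/n$ under strict stationarity. We show that it is $(\Theta(k)/\ln n)^k$, with absolute constants, for all even $2\le k\le \ln n$, and that each odd order $k\ge3$ gives the same value as $k-1$.
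As a consequence, for fixed $k\ge2$, a change of size $\delta$ at a known time in independent data can be told apart from $k$-stationarity using one stream if $\delta\ln n\to\infty$. It cannot, using any fixed number of streams, if $\delta\ln n\to0$. For a fixed Lipschitz drift, reading one point per stream is already optimal up to a constant factor in the number of streams.
\end{abstract}

\section{Introduction}
\label{sec:intro}

For independent data points, the absence of \emph{concept drift} means that all of them follow the same distribution~\cite{gama}. For dependent data, the obvious substitute is \emph{stationarity}. Hinder, Vaquet, and Hammer~\cite{HVH} argued that it is a poor one. Their first example is a stationary process whose paths all switch their value exactly once. They also showed that stationarity can be checked if many independent streams are available, by reading a single point from each~\cite[Theorem~1]{HVH}. They left open how serious the mismatch between the two notions is, and whether wide-sense stationarity behaves better.

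The definition used in~\cite{HVH} constrains one time point at a time. Wide-sense stationarity constrains pairs, and strict stationarity constrains all finite sets of time points. In this work, we follow the example through this hierarchy. We ask for the largest probability $p_k(n)$ with which a binary process that is stationary of order $k$ looks like a perfect abrupt drift at the center of a window of $2n$ steps. One might expect that a few orders already force the value $1/n$ of the strict case. This is false. For even $2\le k\le\ln n$ we prove
\[
  \left(\frac{k}{600\ln n}\right)^{k}\;\le\; p_k(n)\;\le\;\frac{36\,k!}{(\ln n)^k}.
\]
Thus, every two additional orders gain a factor of about $\ln^2 n$ and no more. The lower bound is an explicit construction and is our main contribution. The two bounds also determine how much can be gained over subsampling when testing stationarity of a fixed order.

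We fix the notation and review earlier work in \cref{sec:setup}. In \cref{sec:jump} we construct the process (\cref{sec:hide}), show that it is essentially optimal (\cref{sec:expose}), and combine the two results (\cref{sec:main}). \Cref{sec:detect} draws the consequences for abrupt drift, gradual drift, and wide-sense stationarity. \Cref{sec:concl} lists what remains open.

\section{Problem Setup}
\label{sec:setup}

All processes are indexed by $\Z$ and observed on the window $W_n=\{-n+1,\dots,n\}$ with $n\ge2$. A process is \emph{binary} if it takes values in $\{0,1\}$. For a finite set $S\subset\Z$ and a sequence $y$ we write $y^S=\prod_{t\in S}y_t$, with $y^\emptyset=1$.

\subsection{Stationarity of Finite Order}

\begin{definition}
A process $X$ is \emph{$k$-stationary} iff $(X_t)_{t\in S}$ and $(X_{t+c})_{t\in S}$ have the same distribution for all $c\in\Z$ and all $S\subset\Z$ with $|S|\le k$. It is \emph{strictly stationary} iff this holds for all $k$.
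\end{definition}

The notion in \cite[Definition~2]{HVH} is the case $k=1$. By inclusion--exclusion, a binary process is $k$-stationary if and only if the moments $\E[X^S]$ with $|S|\le k$ are shift invariant. In particular, for binary processes $2$-stationarity is the same as wide-sense stationarity.

\begin{definition}
Let $s_t=\1[t\ge1]$ be the unit step, and let $J_n$ be the event that $X$ agrees on $W_n$ with $s$ or with $1-s$. The \emph{jump probability} $p_k(n)$ is the supremum of $\P[J_n]$ over all binary $k$-stationary processes $X$.
\end{definition}

In \cite[Example~1]{HVH} the time of the jump is uniformly distributed. The following discrete version of it works for all orders.

\begin{example}
\label{emp:square}
Take the sequence of period $2n$ that consists of $n$ zeros followed by $n$ ones, and shift it by a uniformly distributed offset. This process is strictly stationary and $\P[J_n]=1/n$. Hence, $p_k(n)\ge1/n$ for all $k$.
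\end{example}

The second ingredient of \cite[Example~1]{HVH} is a random sign. It takes care of all odd orders.

\begin{lemma}
\label{lem:flip}
Let $\kappa\ge0$ be even and let $X$ be binary and $\kappa$-stationary (no condition if $\kappa=0$). The process that equals $X$ or $1-X$ according to an independent fair coin is $(\kappa+1)$-stationary.
\end{lemma}
\begin{proof}
The marginals of order at most $\kappa+1$ are determined by the moments $\E[(2X-1)^S]$ with $|S|\le\kappa+1$. The coin leaves these moments unchanged if $|S|$ is even, in which case $|S|\le\kappa$. It sets them to zero if $|S|$ is odd. \qed
\end{proof}

\subsection{Related Settings}

\paragraph{Strict stationarity}
Strict stationarity forces random locations to be spread out. Samorodnitsky and Shen~\cite{SS} made this precise for the location of the supremum, and Shen and Wirjanto~\cite{SW} studied what stationarity implies for a single path. The optimality of \cref{emp:square} in the strict case is an elementary fact of this kind. These arguments shift events that involve the whole window, which is not possible at finite order.

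\paragraph{Second order}
The covariance of a Fourier transform of a measure is dominated by a stationary covariance, as shown by Abreu~\cite{Abreu}. This explains the case $k=2$ if unbounded values are allowed. It does not provide bounded processes or higher orders.

\paragraph{Limited independence}
For fixed $k$ and fixed bias, the largest probability that $n$ bits which are $k$-wise independent all equal $1$ is $\Theta(n^{-\lfloor k/2\rfloor})$~\cite{BGP,PYY}. Our question is the analogue with shift invariance in place of independence. There, exchangeability reduces the problem to one dimension. We have no such reduction.

\paragraph{Ordered search}
Locating the jump of a step sequence is the ordered search problem; see~\cite{HNS,CC} for its quantum query complexity. Farhi, Goldstone, Gutmann, and Sipser~\cite{FGGS} showed that translation invariant quantum algorithms with $m$ queries succeed with probability at most $(\frac2\pi\ln n+O(1))^{2m}/n$, and that this is attained for $m=1$. Such an algorithm gives a non-negative polynomial of degree $2m$ that can be used to bound $p_{2m}(n)$ from above. Our upper bound for $k=2$ is essentially their one-query algorithm. Their impossibility result concerns only polynomials of this special form and does not produce a process. We also use the standard comparison of two integers by their highest differing digit, which underlies the degree bounds of Bun and Voronova~\cite{BV} as well.

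\paragraph{Research questions}
We are not aware of an earlier binary construction that improves on the order $1/n$ of \cref{emp:square} for any $k\ge2$. We address two questions:
\begin{enumerate}
\item How does $p_k(n)$ pass from $1$ to $1/n$ as the order $k$ grows?
\item When testing $k$-stationarity, how much better are complete paths than one point per stream?
\end{enumerate}

\section{The Jump Probability}
\label{sec:jump}

For a random sequence $F$ with values in $[0,1]$, let $\Ber(F)$ be the law of the binary process whose coordinates, given $F$, are independent with means $F_t$. Its moments are $\E[F^S]$. Inequalities between measures are meant setwise.

\subsection{Hiding a Jump}
\label{sec:hide}

We first reduce the construction to a problem about signed weights, one order at a time. If the moments of $F$ can be reproduced by reweighting stationary processes, then we can subtract the reweighted processes from a stationary mixture and insert $F$ in their place.

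\begin{lemma}
\label{lem:match}
Let $F$ be a random sequence with values in $[0,1]$ and let $k\ge1$. For every $r=1,\dots,k$ let $(Y^{(a)},h_a)_{a\in\A_r}$ be a finite family, where $Y^{(a)}$ is a strictly stationary $[0,1]$-valued process and $h_a$ is a random variable on the same space with $|h_a|\le\beta_r$. Assume that
\begin{align}
\label{eq:match}
  \sum_{a\in\A_r}\E\big[h_a\,(Y^{(a)})^S\big]=\E[F^S]\qquad\text{whenever }|S|=r .
\end{align}
Then there is a binary $k$-stationary process whose law is at least $\Ber(F)/N$, where
\[
  N=1+(4e)^k\sum_{r=1}^k\beta_r|\A_r| .
\]
\end{lemma}
\begin{proof}
Let $z_i=i/k$ for $i=0,\dots,k$ and expand the Lagrange polynomials as
\[
  \prod_{j\neq i}\frac{z-z_j}{z_i-z_j}=\sum_{r=0}^k\gamma_{r,i}z^r .
\]
Interpolating $z^d$ and comparing coefficients gives, with $0^0=1$,
\begin{align}
\label{eq:lagrange}
  \sum_{i=0}^k\gamma_{r,i}z_i^d=\1[d=r]\qquad\text{for }0\le d,r\le k .
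\end{align}
Moreover, $|\gamma_{r,i}|\le\prod_{j\ne i}\frac{1+z_j}{|z_i-z_j|}\le\frac{(2k)^k}{i!(k-i)!}$. Hence, $\sum_i|\gamma_{r,i}|\le(4k)^k/k!\le(4e)^k$.

For measurable $B\subset[0,1]^\Z$ define
\begin{align*}
  \nu(B)&=\1[0\in B]+\sum_{r=1}^k\sum_{a\in\A_r}\sum_{i=0}^k\gamma_{r,i}\,\E\big[h_a\1[z_iY^{(a)}\in B]\big],\\
  \rho(B)&=\1[0\in B]+\sum_{r=1}^k\sum_{a\in\A_r}\sum_{i=0}^k|\gamma_{r,i}|\,\beta_r\,\P\big[z_iY^{(a)}\in B\big],
\end{align*}
where $0$ is the zero sequence. Then $\nu\le\rho$, the measure $\rho$ is shift invariant, and its total mass $N'$ is at most $N$.

We claim that $\int y^S\d\nu(y)=\E[F^S]$ whenever $|S|\le k$. Indeed, $(z_iY^{(a)})^S=z_i^{|S|}(Y^{(a)})^S$, so by \eqref{eq:lagrange} the sum over $i$ removes all terms with $r\neq|S|$. For $S=\emptyset$ only the point mass at $0$ remains. For $S\ne\emptyset$ the point mass contributes nothing, and the claim is \eqref{eq:match}.

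Let $\P_F$ be the law of $F$. By the claim, $\mu=(\P_F+\rho-\nu)/N'$ is a probability measure with $\mu\ge\P_F/N$, and its moments for $|S|\le k$ are those of $\rho/N'$. These are shift invariant. Therefore, $\Ber(Y)$ with $Y\sim\mu$ is the desired law. \qed
\end{proof}

We now apply this to the step. The step splits into about $\log_2n$ dyadic blocks, one per scale. A stationary process that imitates all scales at once does so only with probability of order $1/n$. However, $r$ time points meet at most $r$ scales. It therefore suffices to provide one stationary process for each choice of $r$ scales. We include a height $\delta$ for later use.

\begin{lemma}
\label{lem:hide}
Let $k\ge1$, $\delta\in(0,1]$, and $L=\lceil\log_2n\rceil+1$. There is a binary $k$-stationary process whose law on $W_n$ is at least $\Ber(\delta s)/N$, where
\[
  N=1+2(4e)^k\sum_{r=1}^k(4\delta)^r\binom{L+r-1}{r}.
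\]
\end{lemma}
\begin{proof}
\emph{The blocks.}
Let $U$ be uniform on $\{0,\dots,2^L-1\}$ and put $q_j(t)=\lfloor(U+t)/2^j\rfloor$. For $j=0,\dots,L-1$ let
\[
  I_j=\begin{cases}\{t\in\Z\mid q_j(t)=q_j(0)+1\}&\text{if $q_j(0)$ is even,}\\ \emptyset&\text{otherwise.}\end{cases}
\]
If $t\in I_j$, then $q_i(t)=q_i(0)$ for all $i>j$. In other words, $t\in I_j$ says that the highest binary digit in which $U$ and $U+t$ differ is digit $j$, and that $U+t$ has the $1$ there. Hence, the sets $I_j$ partition $I=\{1,\dots,2^L-1-U\}$.

Let $F$ have the law of $\delta\1_I$ conditioned on $U<2^{L-1}$. Since $2^{L-1}\ge n$, we have $F=\delta s$ on $W_n$.

\emph{The stationary processes.}
Let $\Theta_{j,q}$, for $0\le j<L$ and $q\in\Z$, be uniform on $[0,2\pi)$ and independent of each other and of $U$. Put $Z_{j,q}=(1+\cos\Theta_{j,q})/2$. Let $\A_r$ be the set of vectors $a=(a_0,\dots,a_{L-1})$ of non-negative integers with sum $r$, so that $|\A_r|=\binom{L+r-1}{r}$. For $a\in\A_r$ write $A=\{j\mid a_j>0\}$ and define
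\[
  Y^{(a)}_t=Z_{j,q_j(t)},\qquad\text{where $j$ is the largest element of $A$ with $q_j(t)$ odd.}
\]
If there is no such $j$, put $Y^{(a)}_t=0$. Then $Y^{(a)}_t=y_{U+t}$ for a random sequence $y$ that is independent of $U$. Shifting $y$ by $2^L$ adds an even number to each block index and thus only relabels the $\Theta_{j,q}$. So the law of $y$ is invariant under this shift, and $Y^{(a)}$ is strictly stationary.

\emph{The weights.}
Define
\[
  g_a=\prod_{j\in A}\1[q_j(0)\text{ even}]\;4^{a_j}\cos\big(a_j\Theta_{j,q_j(0)+1}\big).
\]
We claim that for $|S|=r$,
\begin{align}
\label{eq:key}
  \E\big[g_a\,(Y^{(a)})^S\;\big|\;U\big]=\1\big[\,|S\cap I_j|=a_j\text{ for }j=0,\dots,L-1\,\big].
\end{align}
If $q_j(0)$ is odd for some $j\in A$, then $g_a=0$ and $I_j=\emptyset$, so both sides vanish. Assume now that $q_j(0)$ is even for all $j\in A$, and abbreviate $\Theta_j=\Theta_{j,q_j(0)+1}$ and $Z_j=Z_{j,q_j(0)+1}$.

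If $t\in I_j$ with $j\in A$, then $q_j(t)$ is odd, while $q_i(t)=q_i(0)$ is even for all larger $i\in A$. Thus, $Y^{(a)}_t=Z_j$. If $t$ lies in no $I_j$ with $j\in A$, then $Y_t^{(a)}$ is either $0$ or some $Z_{i,q}$ with $q\ne q_i(0)+1$, so it involves none of the $\Theta_j$. With $S'=S\setminus\bigcup_{j\in A}I_j$, the left-hand side of \eqref{eq:key} therefore equals
\[
  \E\big[(Y^{(a)})^{S'}\mid U\big]\;\prod_{j\in A}\E\big[4^{a_j}\cos(a_j\Theta_j)\,Z_j^{|S\cap I_j|}\mid U\big].
\]
Now $Z_j^m=4^{-m}(2+e^{\mathrm{i}\Theta_j}+e^{-\mathrm{i}\Theta_j})^m$ is a trigonometric polynomial of degree $m$. Hence, the $j$-th factor is $0$ if $|S\cap I_j|<a_j$ and $1$ if $|S\cap I_j|=a_j$. Since $|S|=\sum_ja_j$, the product vanishes unless $|S\cap I_j|=a_j$ for all $j\in A$. In that case $S'=\emptyset$ and the whole expression equals $1$. This proves \eqref{eq:key}.

Summing \eqref{eq:key} over $a\in\A_r$ gives $\1[S\subset I]$. Consequently, the weights $h_a=2\delta^r\,\1[U<2^{L-1}]\,g_a$ satisfy \eqref{eq:match} with $\beta_r=2(4\delta)^r$, and \cref{lem:match} applies. \qed
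\end{proof}

The proof shows slightly more: the process has the same $k$-dimensional marginals as a strictly stationary one.

\subsection{Exposing a Jump}
\label{sec:expose}

For the converse we need a statistic that is large on the step and has small moments under stationarity. We use a truncated Hilbert transform. Bounding its moments by averaging over shifts is the transference method of Calder\'on~\cite{Calderon}. For $j\ge1$ let
\[
  w_j=\int_0^1\ln\frac{j+v}{j-1+v}\d v,\qquad w_{-j}=-w_j,\qquad w_0=0 .
\]
We have $w_1=2\ln2$ and $w_j\le1/(j-1)$ for $j\ge2$, so $0<w_j\le2/j$ for all $j\ge1$. The partial sums telescope:
\[
  \Lambda(m):=\sum_{j=1}^mw_j=\int_0^1\ln\frac{m+v}{v}\d v=\ln(m+1)+m\ln\Big(1+\frac1m\Big).
\]
With $b=\lfloor n/2\rfloor$ we define
\[
  V_c(x)=\sum_{|j|\le b}w_jx_{c+j}.
\]
Then $V_0(s)=-V_0(1-s)=\Lambda(b)\ge\ln(2(b+1))\ge\ln n$.

\begin{lemma}
\label{lem:expose}
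Let $\kappa\ge2$ be even. Let $X$ be a $[0,1]$-valued process for which $\E[X_{t_1+c}\cdots X_{t_\kappa+c}]$ does not depend on $c$, for all $t_1,\dots,t_\kappa\in\Z$. Then
\[
  \E[V_0(X)^\kappa]\le36\,\kappa! .
\]
\end{lemma}
\begin{proof}
Let $W'=\{-n+1+b,\dots,n-b\}$. Then $|W'|\ge n$, and for $c\in W'$ the value $V_c(x)$ depends only on the coordinates in $W_n$. As $\E[V_c(X)^\kappa]$ does not depend on $c$, it suffices to show
\begin{align}
\label{eq:avg}
  \frac1{|W'|}\sum_{c\in W'}V_c(x)^\kappa\le36\,\kappa!\qquad\text{for all }x\in[0,1]^{W_n}.
\end{align}
The left-hand side is convex in $x$, so we may assume that $x$ is binary.

Let $Q_t=[t-\frac12,t+\frac12]$ and $B=\bigcup_{t\in W_n:\,x_t=1}Q_t$, and let
\[
  H(u)=\textnormal{p.v.}\int_B\frac{\d y}{y-u}.
\]
We use the identity of Stein and Weiss~\cite{SteinWeiss}: for every set $B\subset\R$ of finite Lebesgue measure $|B|$ and every $v>0$, the set $\{u\mid |H(u)|>v\}$ has measure $2|B|/\sinh v$. Here, $|B|\le2n$.

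Direct integration gives $\int_{Q_c}H(u)\d u=\sum_{t\in W_n}w_{t-c}x_t$. For $c\in W'$ this differs from $V_c(x)$ by terms with $b<|t-c|\le2n-1-b$. The terms with $t>c$ and those with $t<c$ have opposite signs. Hence, the absolute difference is at most
\[
  \Lambda(2n-1-b)-\Lambda(b)\le\ln\frac{2n-1-b}{b}\le\ln4 .
\]
Let $u$ be uniform on $\bigcup_{c\in W'}Q_c$ and put $R=|H(u)|+\ln4$. By Jensen's inequality on each $Q_c$, the left-hand side of \eqref{eq:avg} is at most $\E[R^\kappa]$. For $v\ge\ln9$ we have $\P[|H(u)|>v]\le4/\sinh v\le9e^{-v}$, and for $v<\ln9$ the bound $9e^{-v}$ is trivial. Thus, $\P[R>v]\le36e^{-v}$ and
\[
  \E[R^\kappa]\le36\int_0^\infty\kappa v^{\kappa-1}e^{-v}\d v=36\,\kappa! . \tag*{\qed}
\]
\end{proof}

\subsection{From First Order to Strict Stationarity}
\label{sec:main}

We can now answer the first question.

\begin{theorem}
\label{thm:main}
Let $n\ge2$, $k\ge1$, and $\kappa=2\lfloor k/2\rfloor$. It holds:
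\begin{enumerate}
\item $p_1(n)=1$, and $p_k(n)=p_\kappa(n)$ for $k\ge2$.
\item If $2\le\kappa\le\ln n$, then
\[
  \left(\frac{\kappa}{600\ln n}\right)^{\kappa}\le p_k(n)\le\frac{36\,\kappa!}{(\ln n)^\kappa}.
\]
\item If $k\ge\lceil\log_2n\rceil+1$, then $p_k(n)=1/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The value $p_k(n)$ is non-increasing in $k$, and $J_n$ is invariant under $X\mapsto1-X$. Now apply \cref{lem:flip}, for $k=1$ to the deterministic process $s$.

2) On $J_n$ we have $|V_0(X)|\ge\ln n$. So the upper bound follows from \cref{lem:expose} and Markov's inequality. For the lower bound, apply \cref{lem:hide} with order $\kappa$ and $\delta=1$. Using $\sum_{r=0}^\kappa\binom{L+r-1}{r}=\binom{L+\kappa}{\kappa}$, we obtain
\[
  N\le2(16e)^\kappa\binom{L+\kappa}{\kappa}\le\left(\frac{16\sqrt2\,e^2(L+\kappa)}{\kappa}\right)^\kappa .
\]
As $2\le\kappa\le\ln n$, we have $L+\kappa\le\log_2n+2+\ln n\le3.45\ln n$. Finally, $16\sqrt2\,e^2\cdot3.45<600$.

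3) Consider the $2n$ sequences $(s_{t-c})_t$ and $(1-s_{t-c})_t$ with $c\in\{0,\dots,n-1\}$. Reading coordinate $0$ and then running a binary search identifies each of them from at most $k$ coordinates in $\{0,\dots,n-1\}$. The leaves of this decision tree are $2n$ disjoint events. Shifted by $-c$, the leaf of $(s_{t-c})_t$ prescribes at most $k$ coordinates in $W_n$, in agreement with $s$. By $k$-stationarity, its probability is at least $\P[X=s\text{ on }W_n]$. The same holds for $1-s$. Summing over all leaves yields $n\P[J_n]\le1$. \Cref{emp:square} gives equality. \qed
\end{proof}

In particular, $p_k(n)=\Theta((\ln n)^{-\kappa})$ for every fixed $k\ge2$, and $p_k(n)=n^{-o(1)}$ whenever $k=o(\ln n)$. In the range between items 2 and 3, monotonicity and Stirling's formula give $p_k(n)=O(\sqrt{\ln n}/n)$. So an order proportional to $\ln n$ is both necessary and sufficient to constrain a jump as strongly as strict stationarity does.

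\section{Consequences for Drift Detection}
\label{sec:detect}

Fix two distributions $\D_0\ne\D_1$ on a data space $\X$. For a \emph{profile} $f:\Z\to[0,1]$, let $P_f$ be the law of independent observations
\[
  X_t\sim(1-f_t)\D_0+f_t\D_1,\qquad t\in W_n .
\]
This is concept drift in the classical sense. A test receives $M$ independent streams on $W_n$. It has \emph{level $\alpha$ for order $k$} iff it rejects with probability at most $\alpha$ whenever the streams are copies of a $k$-stationary $\X$-valued process. Its \emph{power} is the probability of rejecting when the streams follow $P_f$. The test may depend on $f$, $\D_0$, and $\D_1$, so in particular the time of the change is known.

Suppose that a binary $k$-stationary process $\xi$ has law at least $\Ber(f)/N$ on $W_n$. Given $\xi$, draw $X_t\sim\D_{\xi_t}$ independently. This yields a $k$-stationary process whose law on $W_n$ is at least $P_f/N$. Therefore, every test of level $\alpha$ for order $k$ satisfies
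\begin{align}
\label{eq:power}
  \text{power}\le\alpha N^M .
\end{align}
For $k=1$ we may take $N=2$ by \cref{lem:flip}. The bound $\alpha2^M$ also holds, at every order, for tests that read one point per stream as in \cite[Theorem~1]{HVH}. Indeed, the law of such a point is at most twice $(\D_0+\D_1)/2$, and an i.i.d.\ process with this marginal is stationary. In both cases, the number of streams has to be of order at least $\ln(1/\alpha)$, however long the streams are.

\subsection{Abrupt Drift}

From the second order on, longer streams do help against abrupt drift, but only through the quantity $\delta\ln n$.

\begin{theorem}
\label{thm:abrupt}
Let $k\ge2$ and $\kappa=2\lfloor k/2\rfloor$. There is a constant $C=C(k,\D_0,\D_1)$ such that for all $n\ge2$, $M\ge1$, and $\delta\in(0,1]$, with $f=\delta s$ and $\lambda=\delta\ln n$, it holds:
\begin{enumerate}
\item Every test of level $\alpha$ for order $k$ has power at most $\alpha\,\big(1+C(\lambda+\lambda^\kappa)\big)^M$.
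\item If $\lambda\ge C$, there is a test of level $(C\lambda^{-\kappa})^M$ for order $k$ that has power at least $1-C/\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) In \cref{lem:hide} we have $L\le5\ln n$ and $\binom{L+r-1}{r}\le L^r$. Hence,
\[
  N\le1+2(4e)^k\sum_{r=1}^k(20\lambda)^r .
\]
For $\lambda\le1$ this is at most $1+C\lambda$. For $\lambda>1$ we use \cref{lem:hide} with order $\kappa$, followed by \cref{lem:flip} if $k$ is odd. The latter at most doubles $N$, so $N\le C\lambda^\kappa$. Now apply \eqref{eq:power}.

2) Choose $G\subset\X$ with $\Delta=|\D_1(G)-\D_0(G)|>0$. For each stream compute $V=V_0\big((\1_G(X_t))_t\big)$, and call the stream \emph{flagged} if $|V|\ge\Delta\lambda/2$. We reject if at least $(1-1/\lambda)M$ streams are flagged.

Under $P_f$ we have $|\E V|=\delta\Delta\Lambda(b)\ge\Delta\lambda$, and the variance of $V$ is at most $\frac12\sum_{j\ge1}w_j^2<4$. By Chebyshev's inequality, a stream is not flagged with probability at most $16/(\Delta\lambda)^2$. By Markov's inequality, more than $M/\lambda$ streams are not flagged with probability at most $16/(\Delta^2\lambda)$.

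Under $k$-stationarity, \cref{lem:expose} shows that a stream is flagged with probability at most $q=36\,\kappa!\,(2/(\Delta\lambda))^\kappa$. We take $C$ so large that $\lambda\ge1$ and $q\le1$. A union bound over sets of streams shows that the level is at most $2^Mq^{(1-1/\lambda)M}$. Since $q\ge\lambda^{-\kappa}$, we have $q^{-1/\lambda}\le\lambda^{\kappa/\lambda}\le e^\kappa$. So the level is at most $(2e^\kappa q)^M$. \qed
\end{proof}

Thus, for every fixed order $k\ge2$ the smallest detectable jump has size $1/\ln n$. If $\delta\ln n\to\infty$, one stream suffices to make both errors vanish. If $\delta\ln n\to0$ and $M$ is fixed, no test has power above $\alpha+o(1)$. The i.i.d.\ null hypothesis would instead give the familiar size $n^{-1/2}$.

For fixed $\delta$ and large $n$, the least number $M^*$ of streams that gives level $\alpha<1/2$ and power $1/2$ satisfies
\[
  \frac{\ln(1/(2\alpha))}{\kappa\ln\ln n+O(1)}\;\le\;M^*\;\le\;\left\lceil\frac{\ln(1/\alpha)}{\kappa\ln\ln n-O(1)}\right\rceil ,
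\]
where the $O(1)$ terms depend on neither $n$ nor $\alpha$. For small $\alpha$, complete paths therefore improve on subsampling by a factor of order $\ln\ln n$, and by no more.

\subsection{Gradual Drift}

The logarithm in \cref{thm:main} comes from the discontinuity of the step. To see this, we measure a profile by its Fourier--Stieltjes norm. If $f_t=\int e^{\mathrm{i}\omega t}\d\sigma(\omega)$ for all $t\in\Z$ and a complex measure $\sigma$ on the circle, let $\Vert f\Vert$ be the total variation of $\sigma$. If there is no such measure, let $\Vert f\Vert=\infty$. The first part of the next result extends the second-order domination of~\cite{Abreu} to binary processes and all orders. Its building blocks are the sinusoids with random phase of \cite[Example~3]{HVH}. The second part is a standard duality argument.

\begin{theorem}
\label{thm:fourier}
\begin{enumerate}
\item For every profile $f$ with $\Vert f\Vert<\infty$ and every $k\ge1$, there is a binary $k$-stationary process whose law is at least $\big(4e(1+4e\Vert f\Vert)\big)^{-k}\,\Ber(f)$.
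\item If a binary $2$-stationary process equals $x\in\{0,1\}^\Z$ with probability $p>0$, then $\Vert x\Vert\le p^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) We may assume $f\neq0$. As $f$ is real, the polar decomposition of $\sigma$ gives a random pair $(\Omega,\Phi)$ with $f_t=\Vert f\Vert\,\E[\cos(\Omega t+\Phi)]$. For $r\le k$, take independent copies $(\Omega_i,\Phi_i)$ and independent uniform phases $\Theta_i$, $i=1,\dots,r$. Define
\[
  Y_t=\frac1r\sum_{i=1}^r\frac{1+\cos(\Omega_it+\Phi_i+\Theta_i)}2,\qquad
  h=\frac{r^r}{r!}(4\Vert f\Vert)^r\prod_{i=1}^r\cos\Theta_i .
\]
Then $Y$ is strictly stationary and $|h|\le(4e\Vert f\Vert)^r$. For $|S|=r$, expand $Y^S$ as a sum over all maps $S\to\{1,\dots,r\}$. A map that misses some $i$ contributes nothing to $\E[hY^S]$, because $\E[\cos\Theta_i]=0$. For every $\theta$ we have
\[
  \E\left[\cos\Theta_i\cdot\frac{1+\cos(\theta+\Theta_i)}2\right]=\frac{\cos\theta}4 ,
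\]
so each of the $r!$ bijections contributes $f^S/r!$. Hence, \eqref{eq:match} holds for $F=f$ with $|\A_r|=1$. \Cref{lem:match} applies with $N\le(4e)^k(1+4e\Vert f\Vert)^k$.

2) By Herglotz's theorem, $\E[X_tX_{t'}]=\int e^{\mathrm{i}\omega(t-t')}\d\tau(\omega)$ for a positive measure $\tau$ of mass $\E[X_0^2]\le1$. For every finitely supported complex sequence $(a_t)$ this gives
\[
  p\,\Big|\sum_ta_tx_t\Big|^2\le\E\Big|\sum_ta_tX_t\Big|^2\le\sup_\omega\Big|\sum_ta_te^{\mathrm{i}\omega t}\Big|^2 .
\]
So $e^{\mathrm{i}\omega t}\mapsto x_t$ extends to a functional of norm at most $p^{-1/2}$ on the continuous functions on the circle. The Riesz representation theorem provides $\sigma$. \qed
\end{proof}

Helson~\cite{Helson} proved that a sequence $x\in\{0,1\}^\Z$ has $\Vert x\Vert<\infty$ if and only if it agrees with a periodic sequence outside a finite set. By \cref{thm:fourier}, these are exactly the paths that can have positive probability under binary $k$-stationary processes, for every finite $k\ge2$. So an isolated outlier at a fixed time can occur with positive probability at every finite order, while a permanent jump cannot.

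For gradual drift, the theorem shows that the subsampling of \cite[Theorem~1]{HVH} cannot be improved by more than a constant factor.

\begin{corollary}
\label{cor:gradual}
Fix $k\ge1$ and a non-constant Lipschitz function $g:[-1,1]\to[0,1]$, and let $f_t=g(t/n)$ on $W_n$. For all large $n$ and all $\alpha\le1/4$, the least number of streams that gives level $\alpha$ for order $k$ and power $1/2$ is $\Theta(\ln(1/\alpha))$. The constants do not depend on $n$ or $\alpha$, and the upper bound is attained by reading one point per stream.
\end{corollary}
\begin{proof}
Let $K$ be the Lipschitz constant. Extend $g$ by reflection to a function of period $4$, with Fourier coefficients $\hat g_m$, and put $f_t=g(t/n)$ for all $t\in\Z$. Parseval's identity for $g'$ and the Cauchy--Schwarz inequality give
\[
  \Vert f\Vert\le\sum_m|\hat g_m|\le1+K\Big(\sum_{m\ne0}\frac4{\pi^2m^2}\Big)^{1/2}\le1+2K .
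\]
By \cref{thm:fourier}, \eqref{eq:power} holds with an $N$ that does not depend on $n$. This is the lower bound.

For large $n$ there are $t_1,t_2\in W_n$ with $f_{t_1}-f_{t_2}\ge(\max g-\min g)/2$. Read each stream at an independent time $T$ that is uniform on $\{t_1,t_2\}$, and record $(\1[T=t_1]-\1[T=t_2])\1_G(X_T)$, with $G$ as above. This variable has mean $0$ under $1$-stationarity, and under $P_f$ its mean is bounded away from $0$. Hoeffding's inequality gives the upper bound. \qed
\end{proof}

\subsection{Wide-Sense Stationarity}

A real-valued process is \emph{wide-sense stationary} iff its second moments are finite, $\E[X_t]$ is constant, and $\E[X_tX_{t'}]$ depends only on $t-t'$. It was suggested in~\cite{HVH} that this notion might be better suited in some cases. How much it says about drift depends on whether the data are bounded. The second statement below is an argument in the style of Bahadur and Savage~\cite{BS}.

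\begin{corollary}
\begin{enumerate}
\item The supremum of $\P[J_n]$ over all $[0,1]$-valued wide-sense stationary processes is $\Theta(1/\ln^2n)$.
\item Suppose a test on $M$ streams has level $\alpha$ for all real-valued wide-sense stationary processes. Then its power is at most $\alpha$ against every law $P$ on $\R^{W_n}$ with finite second moments.
\end{enumerate}
\end{corollary}
\begin{proof}
1) The lower bound is \cref{thm:main} for $k=2$. The upper bound follows from \cref{lem:expose} with $\kappa=2$.

2) Let $P$ have mean $m$ and second moment matrix $\Sigma$, and let $\varepsilon\in(0,1)$. For large $v$ there is a Gaussian law $P'$ with mean $-(1-\varepsilon)m/\varepsilon$ and second moment matrix $(v\,\mathrm{Id}-(1-\varepsilon)\Sigma)/\varepsilon$. Under $(1-\varepsilon)P+\varepsilon P'$ the coordinates are centered and uncorrelated with variance $v$. Concatenating independent copies gives a wide-sense stationary process. As in \eqref{eq:power}, the power is at most $\alpha(1-\varepsilon)^{-M}$. Let $\varepsilon\to0$. \qed
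\end{proof}

\section{Conclusion}
\label{sec:concl}

We quantified the mismatch between stationarity and abrupt drift at every order of stationarity. A binary process that is stationary of a fixed order $k\ge2$ can show a perfect jump at a prescribed time with probability of order $(\ln n)^{-2\lfloor k/2\rfloor}$, and this is optimal. The counterexample of~\cite{HVH} is therefore not an artifact of looking at one time point only. It persists, with a polylogarithmic loss, at every fixed order.

Our two bounds differ by a factor that is exponential in $k$, and we did not optimize the constants for windows of practical length. It is open whether $(\ln n)^kp_k(n)$ converges for fixed even $k$, and the limit is unknown even for $k=2$. It would also be interesting to find the exponent of $p_k(n)$ when $k$ is a constant multiple of $\ln n$. Finally, our tests use the time of the change. The lower bounds remain valid if it is unknown, but we have not determined the exact price of not knowing it.

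\end{document}
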